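# The Price of an Unknown Risk Level in Learning-Augmented Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a distributional prediction, Angelopoulos, Dürr and Melidi find the robust algorithm of best conditional value-at-risk (CVaR) at a prescribed risk level $\alpha$. We determine the factor lost when one algorithm must serve all levels $\alpha\le\alpha_{\max}$. For deterministic algorithms and a worst-case predicted density, we obtain this factor exactly, for every $\alpha_{\max}\in(0,1)$, in their three problems: ski rental, one-max search, and 4-robust contract scheduling with a prediction supported within a factor of two. As $\alpha_{\max}\to1$, the factor tends to the one attained with no prediction at all. The limit is the same for unimodal predictions and for algorithms that randomize among robust strategies. For ski rental with robustness above $(3+\sqrt5)/2$, we also find the sharp exponent of convergence under such randomization.

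## 1 Introduction

Learning-augmented algorithms use a prediction about the input while retaining a worst-case guarantee [13, 14]. When the prediction is a distribution, the usual goal is to optimize expected performance under that distribution [8]. Expectation is a poor guide, however, for a user who mostly cares about bad outcomes.

Angelopoulos, Dürr and Melidi [1] address this with the *$\alpha$-consistency*, which evaluates an algorithm by the mean of its worst $1-\alpha$ fraction of outcomes. For each $\alpha$, they identify the best $r$-robust algorithm, that is, the best one of competitive ratio at most $r$. Their algorithms are optimal once $\alpha$ is fixed. But $\alpha$ describes a preference, and no amount of data on the input reveals it. A user may be unable to state it, and one algorithm may have to serve many users.

This leads to the question we study: *How close can one algorithm be to the optimum at all risk levels simultaneously?* We call the best achievable factor the *price* of an unknown risk level.

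**The three problems.** We work with the problems of [1]. In *ski rental*, one chooses when to stop renting and buy, without knowing the horizon. In *one-max search*, one accepts a single price from a sequence in $[1,M]$. In *contract scheduling*, one runs a non-interruptible algorithm with increasing time budgets, and is credited with the longest run completed before an interruption.

### 1.1 Contributions

Write $\gamma=1-\alpha_{\max}$ and $\Lambda=\ln(1/\gamma)/\ln\ln(1/\gamma)$. Asymptotic statements refer to $\gamma\to0$, with the other parameters fixed.

**Exact prices.** For deterministic algorithms and arbitrary predicted densities, we give matching lower and upper bounds.

- In ski rental with $r>2$, the price is given by an explicit equation (Theorem 1). Guessing $\alpha$ does not attain it: every algorithm that is optimal for some $\alpha$ can lose a factor $r-1$, whereas the price is always below 2.
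- In one-max search with $\sqrt M<r<M$, the price is the root of a piecewise quadratic equation (Theorem 4). It equals $\sqrt{1+(r-1)\alpha_{\max}}$ whenever this value is at least $M/r$.
- In 4-robust contract scheduling with support within a factor of two, the price is $\max_{n\ge1}(2-\gamma^{1/n})^{n/(n+1)}$ (Theorem 5).

The model of [1] assumes unimodal densities. Our upper bounds cover this case, but the extremal examples are not unimodal. We therefore give separate unimodal lower bounds. For the first two problems they are close to the upper bounds at the experimental parameters of [1], as Table 1 shows.

**Randomization.** We also allow a random choice among $r$-robust algorithms. In one-max search this reduces the price by a factor of at most 2. In ski rental with $r>(3+\sqrt5)/2$, it changes the rate at which the price approaches its limit $2-1/r$. The gap is $\Theta(\gamma^{(r-1)/(2r-1)})$ for deterministic algorithms and $(2-1/r)^{-(1+o(1))\Lambda}$ for randomized ones (Theorem 3).

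**Unbounded risk aversion.** The distance measures of [1] use an *ideal* algorithm, which knows the input but must be $r$-robust. This benchmark also governs the risk measure. In all three problems, the price converges to the best ratio that a deterministic algorithm *without predictions* achieves against the ideal one. This holds even with unimodality and randomization (Corollary 7).

| Problem | Price | Price for unimodal densities | Limit as $\alpha_{\max}\to1$ |
|---|---|---|---|
| Ski rental, $r=5$ | $\approx1.56$ | $\ge1.55$ | $1.8$ |
| One-max search, $M=1000$, $r=100$ | $\approx9.09$ | $\ge8.26$ | $10$ |
| Contract scheduling | $\approx1.42$ | not determined | $2$ |

*Table 1: Deterministic prices for $\alpha_{\max}=0.9$, and their limits.*

Section 2 defines the model. Sections 3–5 treat the three problems, and Section 6 treats the limit. Proofs are in the appendix.

**Other related work.** Distributional predictions have been studied under expected performance for ski rental [7, 8, 12], contract scheduling [2] and online bidding [3]. Another line of work controls the risk created by an algorithm's own random choices, under a given risk requirement and without predictions [4, 6, 9].

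The closest question we know of is due to Sundararajan and Yan [16], who design mechanisms that are near-optimal for all concave utilities of a seller. Their single-bidder problem resembles one-max search. Chawla et al. [5] study robustness to a buyer's risk attitude. CVaR is also a continuous analogue of the top-$k$ norm, whose simultaneous approximation has been studied for offline problems [10, 11]. The idea of seeking one solution for a family of objectives comes from these works. To our knowledge, the price has not been determined before for any of our three problems.

## 2 The Risk-Oblivious Model

In each problem, a number $x$ describes the input, and $\mathcal A$ is the class of deterministic $r$-robust algorithms considered in [1]. The cost or profit $A(x)$ of each $A\in\mathcal A$ is non-decreasing in $x$. A prediction is a distribution $\mu$ of $x$ that has a density. We write $F(t)=\Pr[x\le t]$ and $G=1-F$. The prediction is *unimodal* if its density is first non-decreasing and then non-increasing.

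It is convenient to call $\beta=1-\alpha$ the *level*. The CVaR of a cost $Y$ and of a profit $Y$ are, respectively [15],
$$C_\beta(Y)=\min_s\Big\{s+\tfrac1\beta\mathbb E(Y-s)^+\Big\},\qquad V_\beta(Y)=\max_s\Big\{s-\tfrac1\beta\mathbb E(s-Y)^+\Big\}.\tag{1}$$
These are the means of the highest and of the lowest $\beta$ fraction of outcomes.

The $\alpha$-consistency of [1] is the ratio between the CVaR and the expected offline optimum, inverted for profits. The offline optimum cancels when two algorithms are compared. We define the *loss* of $A$ on $\mu$ as
$$\sup_{0\le\alpha\le1-\gamma}\ \frac{\alpha\text{-cons}(A)}{\inf_{B\in\mathcal A}\alpha\text{-cons}(B)}=\sup_{\beta\in[\gamma,1]}\ \sup_{B\in\mathcal A}\frac{C_\beta(A(x))}{C_\beta(B(x))}.$$
For profits, the last ratio is $V_\beta(B(x))/V_\beta(A(x))$. For $\gamma\in(0,1)$, the *price* $P(\gamma)$ is the supremum over $\mu$ of the infimum of the loss over $A\in\mathcal A$. Thus the algorithm knows $\mu$ and $\gamma$, and lacks only $\alpha$.

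A *randomized* algorithm draws a member of $\mathcal A$ independently of $x$, and its CVaR is taken over both sources of randomness. By (1), $C_\beta$ is concave and $V_\beta$ is convex under mixing, so randomization does not improve the benchmark at any fixed level. We write $P^{\rm rand}$ for the price of randomized algorithms, and add the subscript "uni" when $\mu$ must be unimodal. All four prices are non-increasing in $\gamma$. The largest is $P$ and the smallest is $P^{\rm rand}_{\rm uni}$.

## 3 Ski Rental

Scale the buying cost to 1 and fix $r>2$. Algorithm $A_T$ buys at time $T$. It pays $x$ if $x<T$, and $1+T$ otherwise. Set
$$a=\frac1{r-1},\qquad c=1+a,\qquad \lambda=1+\frac1c=2-\frac1r .$$
The $r$-robust algorithms are those with $T\in[a,1/a]$ [1]. The highest $\beta$ fraction of $\mu$ has survival function $\min\{1,G/\beta\}$, so the CVaR of $A_T$ is
$$C(T,\beta)=\int_0^T\min\{1,G(t)/\beta\}\,dt+\min\{1,G(T)/\beta\}.\tag{2}$$

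*Objective:* Choose a buying time that nearly minimizes (2) for all $\beta\in[\gamma,1]$.

### 3.1 Deterministic Algorithms

For $1<\rho<\lambda$, let $d=(\rho-1)c$ and define
$$\Gamma(\rho)=(1-d)\left(\frac{1-d}{1-d/\rho}\right)^{1/(\rho-1)},\qquad \Gamma_1(\rho)=(1-d)\left(1-\frac{2d}{\rho(2-d)}\right).$$

**Theorem 1** (Appendix A). *Let $r>2$. The function $\Gamma$ decreases strictly from 1 to 0, and*
$$P(\gamma)=\min\{r-1,\ \Gamma^{-1}(\gamma)\}.$$
*Moreover, $P_{\rm uni}(\gamma)\ge\rho$ whenever $1<\rho<\min\{r-1,\lambda\}$ and $\Gamma_1(\rho)\ge\gamma$.*

The algorithm looks for a time $t\le\rho c-1$ at which buying is within a factor $\rho$ of the best expected total cost, conditioned on $x\ge t$. If there is no such time, then $G$ must decay quickly. The remaining tail is then too light to matter at level $\gamma$, and minimizing the expected cost is safe. The hard prediction makes the buying test tight at all these times.

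This algorithm need not be optimal at any level, and in general that is unavoidable.

**Proposition 2** (Appendix A). *For $r>2$ and sufficiently small $\gamma$, there is an exponential prediction on which every $A_T$ that is optimal at some level has loss at least $r-1$.*

### 3.2 Randomized Algorithms

We now assume $r>(3+\sqrt5)/2$. This is equivalent to $c<1/a$, and also to $\lambda<r-1$. Since $1-d=c(\lambda-\rho)$, Theorem 1 gives
$$\lambda-P(\gamma)=\Theta\big(\gamma^{(\lambda-1)/\lambda}\big)=\Theta\big(\gamma^{(r-1)/(2r-1)}\big).$$
With randomization, the gap vanishes more slowly than any positive power of $\gamma$.

**Theorem 3** (Appendix A). *For fixed $r>(3+\sqrt5)/2$, both $\lambda-P^{\rm rand}(\gamma)$ and $\lambda-P^{\rm rand}_{\rm uni}(\gamma)$ equal $\lambda^{-(1+o(1))\Lambda}$.*

For intuition, divide the times before $c$ into $N$ windows whose distances to $c$ shrink by a factor of about $\lambda$. In many windows the tail probability drops by a factor of at most roughly $\gamma^{-1/N}$. Spreading the purchase over these windows divides the risk at each by a factor of order $N$. The two effects balance when $N\approx\Lambda$.

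## 4 One-Max Search

Fix $\sqrt M<r<M$, and let $x\in[1,M]$ be the maximum price. Algorithm $A_T$ accepts the first price that is at least $T$, and earns 1 if there is none. It is $r$-robust exactly when $T\in[M/r,r]$ [1].

On a sequence with maximum $x$, the profit is at least $T$ if $x\ge T$, and is 1 otherwise. As in [1], slowly increasing sequences make this bound tight for all $T$ at once, so it determines the $\alpha$-consistency. We take this bound as $A_T(x)$. Its CVaR is
$$V(T,\beta)=1+(T-1)\big(1-F(T)/\beta\big)^+.\tag{3}$$

*Objective:* Choose a threshold that nearly maximizes (3) for all $\beta\in[\gamma,1]$.

**Theorem 4** (Appendix B). *For $\sqrt M<r<M$, the price $P(\gamma)$ is the unique positive solution $\rho$ of*
$$\rho\,\big(\gamma\rho+(1-\gamma)\max\{\rho,M/r\}\big)=\gamma+(1-\gamma)r.\tag{4}$$
*Moreover, $P^{\rm rand}(\gamma)\ge P(\gamma)/2$. The price $P_{\rm uni}(\gamma)$ is at least the solution obtained when $r$ is replaced by $r'=1+(r-1)(1-r/M)$ on the right-hand side only.*

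In contrast to ski rental, one of the thresholds of [1] attains the price. We take the smallest level at which the risk-neutral threshold loses a factor $\rho$, and optimize for that level. If there is no such level, we keep the risk-neutral threshold.

## 5 Contract Scheduling

As in [1], schedules are bi-infinite and 4-robust. These are exactly the doubling schedules [2, Proposition 1]. The CVaR theorem of [1] assumes support in $[(1-\delta)y,(1+\delta)y]$ with $\delta\le1/3$. We allow all such predictions, which after scaling are the densities on $[1,2]$.

For $\theta\in[1,2]$, let $A_\theta$ be the doubling schedule that completes a contract at time $\theta$. That contract has length $\theta/2$, and the previous one has length $\theta/4$. After multiplying profits by 4, we have $A_\theta(x)=\theta$ for $x<\theta$ and $A_\theta(x)=2\theta$ otherwise, ignoring the null event $x=2$. The CVaR is
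$$V(\theta,\beta)=\theta\,\big(2-\min\{1,F(\theta)/\beta\}\big).\tag{5}$$
The parameters 1 and 2 describe the same schedule, with $V(1,\beta)=V(2,\beta)=2$.

*Objective:* Choose $\theta$ that nearly maximizes (5) for all $\beta\in[\gamma,1]$.

**Theorem 5** (Appendix C). *For 4-robust schedules and densities on $[1,2]$,*
$$P(\gamma)=\max_{n\in\{1,2,\dots\}}\big(2-\gamma^{1/n}\big)^{n/(n+1)}=2-\frac{2\ln2+o(1)}{\Lambda}.$$

The obstruction is a cycle of $n+1$ schedules. Risk-averse users prefer each schedule to the next one, while the risk-neutral user prefers the last to the first. The formula is the largest geometric mean of these preference ratios around a cycle.

## 6 Unbounded Risk Aversion

Consider any family $\mathcal A$ of non-negative, non-decreasing, uniformly bounded functions on an interval. For costs, let
$$I(x)=\inf_{A\in\mathcal A}A(x),\qquad P_\infty=\inf_{A\in\mathcal A}\sup_x\frac{A(x)}{I(x)}.$$
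For profits, let $I$ be the supremum and invert the ratio. In our three problems, $I$ is the cost or profit of the ideal algorithm of [1].

CVaR is monotone and positively homogeneous, so $P(\gamma)\le P_\infty$, by algorithms that ignore $\mu$. The next theorem gives a converse.

**Theorem 6** (Appendix D). *Let $S$ be a finite set of interior points at which $I$ is positive and continuous. Suppose that every $A\in\mathcal A$ is worse than $I$ by a factor of at least $\rho$ at some point of $S$. Then $\lim_{\gamma\to0}P^{\rm rand}_{\rm uni}(\gamma)\ge\rho$.*

**Corollary 7** (Appendix D). *In the settings of Theorems 1, 4 and 5, all four prices converge to $P_\infty$. Its values are, respectively,*
$$\min\{r-1,\ 2-1/r\},\qquad \min\{\sqrt r,\ r^2/M\},\qquad 2 .$$
*In contract scheduling, all four prices are $2-\Theta(1/\Lambda)$.*

## 7 Conclusion

The optimality of the risk-based algorithms of [1] cannot be extended to a range of risk levels. For deterministic algorithms and arbitrary densities, Theorems 1, 4 and 5 give the exact loss. When the risk aversion is unbounded, a correct distributional prediction gives no worst-case advantage over having none.

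We have not determined the exact unimodal or randomized prices at a fixed $\gamma$. It would also be interesting to treat algorithms that are robust only in expectation, and contract schedules of robustness above 4.

# Appendix

## A Details from Section 3

### A.1 Two lemmas

**Lemma 8.** *Let $a\le T<T'\le1/a$.*

1. *For $\beta\ge G(T)$, we have $\beta\,(C(T,\beta)-C(T',\beta))=C(T,1)-C(T',1)$.*
2. *If $G(T)>0$, then $C(T,\beta)/C(T',\beta)\le\max\{1,\ C(T,G(T))/C(T',G(T))\}$ for all $\beta$.*
3. *If $G(T)\ge\gamma$, then $C(T',\beta)/C(T,\beta)\le\max\{1,\ C(T',\gamma)/c\}$ for all $\beta\ge\gamma$.*

*Proof.* Let $K(\beta)=\int_0^T\min\{\beta,G\}$. For $\beta\ge G(T)$, equation (2) gives
$$\beta C(T,\beta)=K(\beta)+G(T),\qquad \beta C(T',\beta)=K(\beta)+\int_T^{T'}G+G(T').$$
This proves part 1. Since $K$ is non-decreasing, the ratio of the two costs moves toward 1 as $\beta$ grows beyond $G(T)$.

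It therefore suffices to prove parts 2 and 3 for $\beta\le G(T)$. In that range $C(T,\beta)=1+T\ge c$, and $C(T',\beta)$ is non-increasing in $\beta$. Both parts follow. ∎

Given $1<\rho<\lambda$, define
$$u=\rho c-1,\qquad m(t)=\frac{1+t}{\rho}-t,\qquad J(t)=\min_{t\le T\le1/a}\Big\{\int_t^TG+G(T)\Big\}.$$
Then $u-a=d$, $m(a)=1-d/\rho$ and $m(u)=1-d$. In particular, $0<m<1$ on $[a,u]$. If $\rho<r-1$, then $u<1/a$.

**Lemma 9.** *Let $1<\rho<\min\{r-1,\lambda\}$. Either some $A_T$ has loss at most $\rho$, or $G(u)\ge J(u)>\gamma$ and*
$$J(t)=J(u)+\int_t^uG<m(t)G(t)\qquad\text{for all }t\in[a,u].\tag{6}$$

*Proof.* If $G(a)<\gamma$, then by Lemma 8(1) a minimizer of the expected cost has loss 1. Otherwise, let $t_0$ be the largest $t\in[a,u]$ with $G(t)\ge\gamma$.

**Case 1:** $J(t)\ge m(t)G(t)$ for some $t\in[a,t_0]$. Every $T>t$ satisfies
$$C(T,G(t))\ge t+J(t)/G(t)\ge(1+t)/\rho .$$
By Lemma 8(2), $A_t$ is within a factor $\rho$ of every later buying time. Since $C(t,\gamma)\le1+u=\rho c$, Lemma 8(3) gives the same for every earlier one.

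**Case 2:** $J(t_0)\le\gamma$. Let $T^*$ attain $J(t_0)$, so that $T^*$ minimizes the expected cost over $[t_0,1/a]$. We compare it with each other $T$, at all levels in $[\gamma,1]$.

- If $T>T^*$, then $T^*$ is no worse than $T$, by Lemma 8(1) and 8(2).
- If $T<T^*$ and $G(T)<\gamma$, then $T>t_0$, and $T^*$ is no worse by Lemma 8(1).
- If $T<T^*$ and $G(T)\ge\gamma$, then Lemma 8(3) bounds the ratio by $\rho$, because $C(T^*,\gamma)\le t_0+J(t_0)/\gamma\le\rho c$.

**Case 3:** Neither case holds. Then $G(t_0)\ge J(t_0)>\gamma$, which forces $t_0=u$ by continuity. Also $J<mG<G$ on $[a,u]$. If a time $T\in[t,u]$ attained $J(t)$, we would have $J(T)=G(T)$, a contradiction. Hence the minimum is attained beyond $u$, which gives (6). ∎

### A.2 Omitted proofs

*Proof of Theorem 1.* Since $m'=-(\rho-1)/\rho$, we have
$$\Gamma(\rho)=m(a)\exp\Big(-\int_a^u\frac{dt}{m(t)}\Big).$$
As $\rho$ grows, $m$ decreases and $u$ increases. Hence $\Gamma$ is strictly decreasing. Its limits at $1$ and $\lambda$ are 1 and 0.

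**Upper bound.** Algorithm $A_{1/a}$ is within a factor $r-1$ of every $A_T$ on every input. Indeed, for $x<1/a$ it pays $x$, while $A_T$ pays at least $\min\{x,c\}$. For $x\ge1/a$ it pays $r=(r-1)c$, while $A_T$ pays at least $c$. Thus $P(\gamma)\le r-1$.

Now let $\rho=\Gamma^{-1}(\gamma)<r-1$. If no algorithm had loss at most $\rho$, then (6) would give $J'=-G\le-J/m$ on $[a,u]$, and $J(a)\le m(a)$. Integrating yields $J(u)\le\Gamma(\rho)=\gamma$. This contradicts Lemma 9.

**Lower bound.** Fix $1<\rho<\min\{r-1,\lambda\}$. Suppose that $\gamma_0>0$, and that $g$ is a smooth non-increasing function on $[a,u]$ with $g(a)=1$ and
$$\gamma_0+\int_t^ug\le m(t)g(t)\qquad\text{for all }t\in[a,u].\tag{7}$$
In particular, $g(u)>\gamma_0$. For small $\eta>0$, let $G=1$ on $[0,a]$ and $G=g$ on $[a,u]$. Let $G$ decrease linearly to $\gamma_0$ on $[u,u+\eta]$, and then linearly to 0 over an interval of length $r$. We claim that for $\gamma\le\gamma_0$, every $A_T$ has loss at least $\rho-O(\eta)$.

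If $T\le u$, take $\beta=g(T)$. Then $C(T,\beta)=1+T$, while (7) gives
$$C(u+\eta,\beta)\le T+m(T)+\eta=(1+T)/\rho+\eta.$$

If $T>u$, take $\beta=\gamma_0$, so that $C(a,\beta)=c$. For $T\le u+\eta$ we have $C(T,\beta)=1+T\ge\rho c$. For $T=u+\eta+s$ with $0\le s\le r-1$, we have
$$C(T,\beta)=1+u+\eta+s-\frac{s^2}{2r}-\frac sr\ge\rho c.$$
This proves the claim.

Take $g(t)=(m(t)/m(a))^{1/(\rho-1)}$. Then $(mg)'=-g$ and $m(u)g(u)=\Gamma(\rho)$, so (7) holds with equality for $\gamma_0=\Gamma(\rho)$. Hence $P(\gamma)\ge\rho$ for every $\rho<\min\{r-1,\Gamma^{-1}(\gamma)\}$.

For the unimodal bound, take $\gamma_0=\Gamma_1(\rho)$, and let $g$ be linear with $g(u)=\gamma_0/(1-d)<1$. Substitution shows that (7) is tight at $t=a$ and at $t=u$. The right side of (7) minus its left side has second derivative $(2/\rho-1)g'\le0$, so (7) holds throughout. For small $\eta$, the density consists of three constant pieces, of which the middle one is highest. It is therefore unimodal. ∎

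*Proof of Proposition 2.* Let $G(t)=e^{-kt}$ with $k>1$, and write $\beta=e^{-kt}$. By (2), $C(T,\beta)=1+T$ for $T\le t$, and
$$C(T,\beta)=t+\tfrac1k+\big(1-\tfrac1k\big)e^{-k(T-t)}\qquad\text{for }T\ge t.$$
This function of $T$ strictly increases and then strictly decreases. So only $T=a$ and $T=1/a$ can be optimal.

At $t=a$, the ratio of $A_a$ to $A_{1/a}$ tends to $c/a=r$ as $k\to\infty$. At $t=1/a$, the ratio of $A_{1/a}$ to $A_a$ is $r/c=r-1$. It suffices to take $k$ large and $\gamma\le e^{-k/a}$. ∎

*Proof of Theorem 3.* We give an algorithm for all densities, and then a unimodal hard prediction.

**The algorithm.** Fix $\lambda<\omega<\nu$ and $\xi>0$. Set
$$N=\lceil(1+2\xi)\Lambda\rceil,\qquad n=\lfloor\xi\Lambda\rfloor,\qquad y_j=\nu^{j-N}\quad(0\le j\le N).$$
Let $\varepsilon=y_0\min\{\frac12,\omega-\lambda\}$ and $\rho=\lambda-\varepsilon/c$, so that $u=c-\varepsilon$. We show that for small $\gamma$, loss at most $\rho$ is attainable on every $\mu$. By Lemma 9, we may assume (6) and $G(u)>\gamma$.

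For $z\in[0,c]$, let $H(z)=G(c-z)$ and $\Psi(z)=\int_0^zH$. The function $\Psi$ is convex, so $\Psi(z)/z$ is non-decreasing. For $a\le T\le c$ we have $G(T)\ge\int_T^cG$, and therefore $J(c-z)\ge\Psi(z)$ for $z\le1$. By (6),
$$\Psi(z)\le\frac{\varepsilon+(\rho-1)z}{\rho}\,H(z)\le\frac34\,z\,\Psi'(z)\qquad\text{for }z\in[2\varepsilon,1].$$
Thus $\Psi(z)/z^{4/3}$ is non-decreasing on $[y_0,1]$.

We have $\Psi(1)\le1$ and $\Psi(y_0)\ge\varepsilon H(\varepsilon)>\varepsilon\gamma$. Hence the $N$ ratios $\Psi(y_{j+1})/\Psi(y_j)$, each at least 1, have product at most $1/(\varepsilon\gamma)$. Select the $n$ indices with the smallest ratios, and let $K$ be the largest selected ratio. Then
$$K\le(\varepsilon\gamma)^{-1/(N-n)}\le\big(\ln(1/\gamma)\big)^{(1+o(1))/(1+\xi)}=o(n).$$
The algorithm draws a selected index $j$ uniformly and buys at time $c-\omega y_j\in[a,c]$. Let $A$ denote its random cost.

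Every algorithm in $\mathcal A$ pays at least $Y=\min\{x,c\}$. Fix $\beta$, and let $s=c-t\in[0,c]$ attain the minimum in (1) for $Y$. Then $C_\beta(Y)=s+\Psi(t)/\beta$. It suffices to prove
$$\mathbb E(A-\rho s)^+\le\rho\,\Psi(t),\tag{8}$$
since (1) then gives $C_\beta(A)\le\rho\,C_\beta(Y)$.

Outcomes with no purchase have $A=Y$, and contribute at most $\Psi(t)$ to the left side of (8). Given the index $j$, purchases contribute $(\varepsilon+\rho t-\omega y_j)^+H(\omega y_j)$. By the choice of $\varepsilon$, the first factor is at most $2t$, and it vanishes unless $y_j<t$.

Let $t'=\min\{t,1\}$. For a selected $j$ with $y_j<t$, the monotonicity of $H$, of $\Psi(z)/z^{4/3}$ and of $\Psi(z)/z$ gives
$$H(\omega y_j)\le\frac{\Psi(y_{j+1})}{(\nu-\omega)y_j}\le\frac K{\nu-\omega}\cdot\frac{\Psi(y_j)}{y_j}\le\frac K{\nu-\omega}\Big(\frac{y_j}{t'}\Big)^{1/3}\frac{\Psi(t)}t .$$
The terms $(y_j/t')^{1/3}$ sum to at most $1/(1-\nu^{-1/3})$. Averaging over $j$, purchases contribute $O(K/n)\Psi(t)$. For small $\gamma$ this is at most $(\rho-1)\Psi(t)$, uniformly in $\mu$ and $t$. This proves (8).

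Hence $\lambda-P^{\rm rand}(\gamma)\ge\varepsilon/c=\nu^{-(1+2\xi+o(1))\Lambda}$. Letting $\nu\downarrow\lambda$ and $\xi\downarrow0$ gives one direction of the theorem.

**The hard prediction.** Now fix $1<\nu<\lambda$, and set $\omega=(\lambda/\nu)^{1/3}$ and $\theta=\omega^2/\lambda=1/(\nu\omega)$. For a large integer $n$, let
$$k=\lceil\log_\nu n\rceil,\qquad z_j=\omega^{-j}\quad(0\le j\le n),\qquad z_*=z_n^{1+2/k}.$$
Let $G(c-z)=z^k$ for $z\in[z_*,1]$. After $c-z_*$, let $G$ decrease linearly to 0 over an interval of length $2r$. The support starts at $a=c-1$, and the density is non-increasing on it.

Partition the buying times into the intervals $[c-z_{j-1},c-z_j)$ for $1\le j\le n$, and the final interval $[c-z_n,1/a]$. Any randomized algorithm gives probability at least $1/(n+1)$ to one of them.

*Case 1: it is the $j$-th interval, with $j\le n$.* Take $\beta=z_j^k/(n+1)$. With probability at least $\beta$, the algorithm pays at least $1+c-z_{j-1}=\lambda c-\omega z_j$. So its CVaR is at least this value.

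Compare it with $B=A_{c-z_*}$, using $s=c-\theta z_j$ in (1). For large $n$ we have $\theta z_j\ge z_*$, and so
$$(B(x)-s)^+\le z_j\mathbf 1[x\ge s]+\mathbf 1[x\ge c-z_*].$$
Since $z_*^k/z_j^k\le z_n^2\le z_jz_n$, it follows that
$$C_\beta(B(x))\le c-\theta z_j+(n+1)(\theta^k+z_n)z_j .$$
Both $(n+1)\theta^k\le2\omega^{-k}$ and $(n+1)z_n$ tend to 0. As $\theta>\omega/\lambda$, the right side is at most $c-\omega z_j/\lambda$ for large $n$. The loss is therefore at least $\lambda$.

*Case 2: it is the final interval.* Take $\beta=\gamma_n:=z_*^k/(2(n+1))$. Since $G(1/a)\ge z_*^k/2$, the algorithm pays at least $\lambda c-z_n$ with probability at least $\beta$. Algorithm $A_a$ pays at most $c$, so the loss is at least $\lambda-z_n$.

All levels used are at least $\gamma_n$, and $\ln(1/\gamma_n)=(1+o(1))\,n\ln\omega\,\log_\nu n$. Given $\gamma$, choose the largest $n$ with $\gamma_n\ge\gamma$. Then $n\ln\omega=(1+o(1))\Lambda\ln\nu$, and hence
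$$\lambda-P^{\rm rand}_{\rm uni}(\gamma)\le z_n=\nu^{-(1+o(1))\Lambda}.$$
Letting $\nu\uparrow\lambda$ and using $P^{\rm rand}_{\rm uni}\le P^{\rm rand}$ completes the proof. ∎

## B Details from Section 4

*Proof of Theorem 4.* The left side of (4) is increasing and unbounded, and at $\rho=1$ it is smaller than the right side. So the solution $\rho$ is unique and exceeds 1. With $\tau=\max\{\rho,M/r\}$, equation (4) reads
$$\gamma(\rho^2-1)+(1-\gamma)(\rho\tau-r)=0.\tag{9}$$
In particular, $1<\tau<r$. We use the following monotonicity property.

(M) If $T<T'$ and $V(T',\beta)>1$, then $V(T',\cdot)/V(T,\cdot)$ is non-decreasing on $[\beta,1]$.

Indeed, the hypothesis gives $F(T)\le F(T')<\beta$. At a level $b\ge\beta$, the ratio equals $\frac{T'}{T}\cdot\frac{b-k'}{b-k}$, where $k=(1-1/T)F(T)$ and $k'=(1-1/T')F(T')$. Since $k\le k'<b$, it is non-decreasing in $b$.

**Upper bound.** Let $W(\beta)=\max_TV(T,\beta)$, which is continuous on $[\gamma,1]$. Let $T_1$ be optimal at level 1. If $T_1$ has loss at most $\rho$, we are done.

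Otherwise, let $\beta^*$ be the smallest $\beta\in[\gamma,1]$ with $W(\beta)\ge\rho V(T_1,\beta)$, and let $T^*$ be optimal at level $\beta^*$. Then $V(T^*,\beta^*)\ge\rho>1$. We have $T^*<T_1$, since otherwise (M) would contradict the optimality of $T_1$. We show that $T^*$ has loss at most $\rho$.

*Levels $\gamma\le\beta<\beta^*$.* If $V(T_1,\beta)>V(T^*,\beta)$, then (M) gives the same inequality at $\beta^*$, which is false. Hence $V(T^*,\beta)\ge V(T_1,\beta)>W(\beta)/\rho$.

*Level 1.* Put $w=V(T_1,\beta^*)\ge1$. We have $T^*\ge V(T^*,\beta^*)\ge\rho w$, so $T^*\ge\tau$. Since $F(T^*)<\beta^*$,
$$V(T^*,1)=\beta^*V(T^*,\beta^*)+(1-\beta^*)T^*\ge\beta^*\rho w+(1-\beta^*)\tau .$$
On the other hand, $V(T_1,1)\le\beta^*w+(1-\beta^*)r$. Therefore
$$\rho V(T^*,1)-V(T_1,1)\ge\beta^*(\rho^2-1)+(1-\beta^*)(\rho\tau-r).$$
The right side is affine in $\beta^*$. It vanishes at $\gamma$ by (9) and is positive at 1, so it is non-negative.

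*Levels $\beta\ge\beta^*$.* By (M), no smaller threshold beats $T^*$. If a larger one does, then (M) bounds its advantage by its advantage at level 1, which is at most $\rho$.

**Lower bound.** Spread mass $\gamma$ uniformly on an interval $U$ of small length $\eta$ that contains $\tau$. Position $U$ so that a fraction $(\tau-\rho)/(\tau-1)$ of it lies below $\tau$. Spread the remaining mass on $[r,M]$. Then
$$V(\tau,\gamma)=\rho,\qquad V(\tau,1)=\gamma\rho+(1-\gamma)\tau,\qquad V(r,1)=\gamma+(1-\gamma)r=\rho V(\tau,1).$$

Call an $r$-robust threshold *low* if it is at most the right endpoint of $U$, and *high* otherwise. A low threshold $T$ satisfies $V(T,\beta)\le V(\tau,\beta)+\eta$ for all $\beta$. For $T\ge\tau$ this follows from (3). A threshold $T<\tau$ is $r$-robust only if $\tau=\rho$, in which case $F(\tau)=0$ and $V(\tau,\beta)=\tau$.

Thus every low threshold loses a factor $\rho-O(\eta)$ at level 1. Every high threshold has $V(T,\gamma)=1$, and loses a factor $\rho$ at level $\gamma$. Letting $\eta\to0$ gives $P(\gamma)\ge\rho$.

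**Randomized algorithms.** Use the same prediction, and let $q$ be the probability of a low threshold. Note that $V_\beta$ is at most the mean profit on any event of probability $\beta$.

If $q\le1/\rho$, the mean profit on the event $x\in U$ is at most $1+q(\rho+\eta)\le2+\eta$. The loss at level $\gamma$ is then at least $\rho/(2+\eta)$.

If $q>1/\rho$, consider the event that $x\in U$ or the threshold is low. It has probability $\beta=\gamma+(1-\gamma)q$. Up to $O(\eta)$, the integral of the profit over this event is at most
$$\gamma(1+q\rho)+(1-\gamma)q\tau\le2q\big(\gamma\rho+(1-\gamma)\tau\big)\le\frac2\rho\big(\gamma+(1-\gamma)qr\big)=\frac2\rho\,\beta V(r,\beta).$$
In both cases the loss is at least $\rho/2-O(\eta)$.

**Unimodal predictions.** Let $\rho$ now solve the equation with $r'$. We may assume $\rho>1$. Define $\tau$ and $U$ as before, but spread the remaining mass uniformly between the right endpoint of $U$ and $M$. For small $\eta$ the density is unimodal, and
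$$V(r,1)\ge1+(r-1)(1-\gamma)(1-r/M)=\gamma+(1-\gamma)r'=\rho V(\tau,1).$$
The deterministic lower-bound argument applies unchanged. ∎

## C Details from Section 5

*Proof of Theorem 5.* Let $\rho$ be the stated maximum. It exists and exceeds 1, since the terms exceed 1 and tend to 1.

**Upper bound.** Say that $\theta$ *defeats* $\theta'$ at level $\beta\in[\gamma,1]$ if $V(\theta,\beta)>\rho V(\theta',\beta)$. Suppose, for a contradiction, that every schedule is defeated.

Let $\theta<\theta'$, $f=F(\theta)$ and $f'=F(\theta')$. By (5), the ratio $V(\theta,\beta)/V(\theta',\beta)$ is non-decreasing for $\beta\le f'$. For $\beta\ge f'$ it equals $\frac{\theta}{\theta'}\cdot\frac{2\beta-f}{2\beta-f'}$, which is non-increasing. This has two consequences.

- If $\theta$ defeats $\theta'$, it does so at level $\max\{\gamma,f'\}$. Moreover, (5) gives $f'-f>\gamma(\rho-1)$.
- If $\theta'$ defeats $\theta$ at a level $\beta\ge f'$, it does so at level 1. If it defeats $\theta$ at a level $\beta<f'$, then so does the parameter 1, since $V(\theta',\beta)=\theta'\le V(1,\beta)$.

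Let $\theta^*$ be optimal at level 1. By the second point, every parameter is defeated either by $\theta^*$ at level 1, or by a smaller parameter. Start at $\theta^*$, and keep moving to a smaller parameter that defeats the current one, until the current one is defeated by $\theta^*$ at level 1. By the first point, this process stops.

We obtain $\theta_0<\dots<\theta_n=\theta^*$ with $n\ge1$. Put $f_i=F(\theta_i)$, $b_i=\max\{\gamma,f_i\}$ and $b_{n+1}=1$. Then $\theta_{i-1}$ defeats $\theta_i$ at level $b_i$, and $\theta_n$ defeats $\theta_0$ at level 1. Multiplying these $n+1$ inequalities cancels the factors $\theta_i$:
$$\rho^{n+1}<\frac{2-f_n}{2-f_0}\prod_{i=1}^n\frac{2-f_{i-1}/b_i}{2-f_i/b_i}=\frac{2-f_0/b_1}{2-f_0}\prod_{i=1}^n\frac{2-f_i/b_{i+1}}{2-f_i/b_i}.$$

The first factor on the right is at most 1. For $s,t\in[0,1]$ we have $2-st\le(2-s)(2-t)$, since the difference is $2(1-s)(1-t)$. Apply this with $s=f_i/b_i$ and $t=b_i/b_{i+1}$, and then use the AM–GM inequality twice:
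$$\rho^{n+1}<\prod_{i=1}^n\Big(2-\frac{b_i}{b_{i+1}}\Big)\le\big(2-b_1^{1/n}\big)^n\le\big(2-\gamma^{1/n}\big)^n.$$
This contradicts the definition of $\rho$.

**Lower bound.** Let $n$ attain the maximum, and put $q=\gamma^{1/n}$. Define
$$\theta_0=1,\qquad\theta_i=\frac2\rho\Big(\frac{2-q}\rho\Big)^{i-1}\quad(1\le i\le n).$$
Since $\rho<2-q$, these points increase, and $\theta_n=2\rho/(2-q)<2$. For small $\eta$, place all the mass on the intervals $[\theta_i,\theta_i+\eta]$, $0\le i\le n$, so that $F(\theta_i)=q^{n+1-i}$ for $i\ge1$. By (5),
$$V(\theta_{i-1},F(\theta_i))=\rho\,V(\theta_i,F(\theta_i))\quad(1\le i\le n),\qquad V(\theta_n,1)=\rho\,V(\theta_0,1).$$
All these levels lie in $[\gamma,1]$, so every $\theta_i$ has loss at least $\rho$.

A parameter in $[\theta_i,\theta_i+\eta]$ is better than $\theta_i$ by a factor of at most $1+\eta$, at every level. Any other parameter is no better than the next point among $\theta_1,\dots,\theta_n,2$, and the parameter 2 is equivalent to $\theta_0$. Hence every schedule has loss at least $\rho/(1+\eta)$.

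**Asymptotics.** We have
$$\ln\frac2\rho=\min_n\Big\{\frac{\ln2}{n+1}-\frac n{n+1}\ln\Big(1-\frac{\gamma^{1/n}}2\Big)\Big\}.$$
Fix $\xi\in(0,1)$. For $n=\lfloor(1-\xi)\Lambda\rfloor$ we have $\gamma^{1/n}=o(1/\Lambda)$. For $n\ge(1+\xi)\Lambda$ we have $\Lambda\gamma^{1/n}\to\infty$ uniformly. For smaller $n$, the first term is at least $\ln2/((1+\xi)\Lambda+1)$. Hence $\ln(2/\rho)=(\ln2+o(1))/\Lambda$, as required. ∎

## D Details from Section 6

*Proof of Theorem 6.* Let $n=|S|$, let $W$ bound all functions in $\mathcal A$, and fix $\xi>0$. Take a compact subinterval of the domain that contains $S$ in its interior. For any randomized algorithm $A$, there is a point $x_0\in S$ at which it is worse than $I$ by a factor $\rho$ with probability at least $1/n$.

**Costs.** By continuity, there is $\eta>0$ such that for each $x_0\in S$, some $B\in\mathcal A$ satisfies $B(x_0+\eta)\le(1+\xi)I(x_0)$. Give $\mu$ a density proportional to $e^{-kx}$ on the subinterval. Then $G(x_0+\eta)\le e^{-k\eta}G(x_0)$.

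Take $\beta=G(x_0)/n$. By monotonicity, $A$ pays at least $\rho I(x_0)$ with probability at least $\beta$. Using $s=B(x_0+\eta)$ in (1), we obtain
$$C_\beta(A(x))\ge\rho I(x_0),\qquad C_\beta(B(x))\le(1+\xi)I(x_0)+Wne^{-k\eta}.$$

**Profits.** Choose $\eta$ and $B$ with $B(x_0-\eta)\ge(1-\xi)I(x_0)$. Use a density proportional to $e^{kx}$, and take $\beta=F(x_0)/n$. Algorithm $A$ earns at most $I(x_0)/\rho$ with probability at least $\beta$. Since $F(x_0-\eta)\le ne^{-k\eta}\beta$, for large $k$ we obtain
$$V_\beta(A(x))\le I(x_0)/\rho,\qquad V_\beta(B(x))\ge(1-ne^{-k\eta})(1-\xi)I(x_0).\tag{10}$$

In both cases $\mu$ is unimodal and does not depend on $A$. The level used is one of $n$ fixed positive numbers, so it is at least $\gamma$ once $\gamma$ is small. Letting $k\to\infty$ and then $\xi\to0$ proves the theorem. ∎

*Proof of Corollary 7.* For each problem, we give an algorithm that attains the stated ratio against $I$, and a set $S$ for Theorem 6. Here $o(1)$ refers to the mesh of a grid tending to zero.

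**Ski rental.** Let $h=\min\{c,1/a\}$. Then $I(x)=x$ for $x<h$, and $I(x)=c$ otherwise. Algorithm $A_h$ has ratio $(1+h)/c=\min\{\lambda,r-1\}$.

Let $S$ be a fine grid of $[a,h)$ together with one point beyond $1/a$. If $T$ is at most the last grid point, then at the first grid point $x\ge T$ the ratio is $(1+T)/x\ge\lambda-o(1)$. Otherwise, the ratio at the extra point is at least $(1+h)/c-o(1)$.

**One-max search.** Here $I(x)=1$ for $x<M/r$, and $I(x)=\min\{x,r\}$ otherwise. The threshold $\max\{M/r,\sqrt r\}$ has ratio $\min\{r^2/M,\sqrt r\}$.

Let $S$ be a fine grid of $(M/r,r)$ together with one point in $(r,M)$. At the extra point, $A_T$ has ratio $r/T$. If $T$ is at most the first grid point, this is $r^2/M-o(1)$. Otherwise, the ratio at the last grid point below $T$ is $T-o(1)$, and $\max\{T,r/T\}\ge\sqrt r$.

**Contract scheduling.** Here $I(x)=2x$, and every schedule has ratio at most 2. Let $S=\{1+j/n:1\le j<n\}$. For $\theta>1+1/n$, use the last point of $S$ below $\theta$. For $\theta\le1+1/n$, use the point $2-1/n$. In both cases the ratio is $2-O(1/n)$.

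For the rate, apply (10) on $[1,2]$ with $\eta=\xi=1/n$, $B=A_{x_0-\eta}$ and $k=2n\ln n$. The argument only needs $|S|\le n$. Every randomized algorithm then loses a factor $2-O(1/n)$ at some level
$$\beta\ge\frac{F(1+1/n)}{n}=\frac{n^2-1}{n(e^k-1)}\ge e^{-k}.$$
We can choose $n=\Theta(\Lambda)$ with $e^{-k}\ge\gamma$. Hence $P^{\rm rand}_{\rm uni}(\gamma)\ge2-O(1/\Lambda)$, and Theorem 5 gives the matching upper bound. ∎
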